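# How much error can thinking remove from a reasoning tree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought replaces a choice among $N$ answers by a sequence of choices among $m$ tokens. Suppose that each step is learned to within error $\varepsilon$ and that each prompt has at most $K$ correct answers. We determine the smallest worst-case probability of a wrong answer, optimized over all reasoning trees, however deep or redundant, and over all decoding algorithms. The tree is fixed before the task, and each training trace is generated from one demonstrated answer.

When step error is total variation, the optimum is $\min\{1,\varepsilon(1+\ln K/\ln(m\ln(eK)))\}$ up to universal constants. Unavoidable accumulation of error is therefore set by the number of correct answers, and not by the number of possible ones. When step error is excess cross-entropy and $K=N$ is a power of $m$, sampling from a tree without redundancy is optimal to a factor $1+o(1)$, even among methods that test $N^{o(1)}$ answers with a verifier. Assuming the per-step power law of Nadgir, Balasubramanian and Chaudhari in dimension $d$, we prove their predicted error floor, including its constant, as a worst-case statement for $K=N$ and $\ln\ln N\ll d\ll\ln N$ at small error. For unique answers, a suitable tree and decoder go below it.

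## 1 Introduction

Language models answer hard questions more reliably when they first write a chain of thought (CoT) (Wei et al., 2022). But every token of the chain is another chance to make a mistake. One view holds that these mistakes must pile up. Another holds that redundant traces, combined with voting or search (Wang et al., 2023; Yao et al., 2023), can correct them.

Nadgir et al. (2026) gave the first view a quantitative form. They model CoT as a walk down a tree with $N$ answers at its leaves. They argue that a step with $m$ options is learned with error $\kappa m^{2/d}$, where $d$ is the intrinsic dimension and $\kappa\propto D^{-1/d}$ for $D$ training samples. Adding these errors along a path, they predict an optimal degree $e^{d/2}$ and a floor

$$F=\frac{2e}{d}\,\kappa\ln N \tag{1}$$

that extra depth ("thinking") cannot lower. However, the sum of the step errors is only an upper bound, for one way of decoding. A better tree or a better decoder might go below it, and they leave voting and search to future work.

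We solve the optimization problem behind this prediction. A designer chooses how demonstrated answers are written out as traces, and how an answer is extracted from the trained predictor. The designer knows only that each step will be learned to within $\varepsilon$ and that a prompt has at most $K$ correct answers. What error can be guaranteed? The parameter $K$ is decisive. It equals one for arithmetic, while for programs or proofs it can be exponential in the length of the answer.

We first measure step error by excess cross-entropy. For $K=N=m^n$ and $N\to\infty$, the best guarantee is $(1-o(1))(1-e^{-n\varepsilon})$. The familiar formula for compounding errors thus survives every choice of tree and decoder. We also find the optimum when $N^{o(1)}$ answers may be tested with a verifier (Theorem 1).

We then measure step error by total variation, which extends the error used by Nadgir et al. For all $N,K,m$ and $\varepsilon$, the best guarantee is of order $\min\{1,A\varepsilon\}$, where

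$$A=1+\frac{\ln K}{\ln m+\ln\ln(eK)}. \tag{2}$$

The lower bound allows any depth and unlimited computation (Theorem 2). The upper bound uses a tree of depth $O(1+\log_mN)$ (Theorem 3). Finally, we take the power law as an assumption and identify regimes in which the floor (1) holds and in which it fails (Corollary 5).

## 2 Bounds on the error of each step define a minimax problem

Fix $N\ge2$, $m\ge2$ and $1\le K\le N$, and write $[N]=\{1,\dots,N\}$. A *task* consists of a finitely supported distribution of prompts $x$, sets $S(x)\subseteq[N]$ of correct answers with $1\le|S(x)|\le K$, and distributions $p_x$ on $S(x)$.

A *reasoning tree* of degree $m$ and depth $T$ labels each string in $[m]^T$ with an answer. For each answer $y$ it also specifies a distribution $Q_y$ on the strings labelled $y$. A training trace for $x$ is obtained by drawing $y\sim p_x$ and then $(a_1,\dots,a_T)\sim Q_y$. The *plain tree* writes the $\lceil\log_mN\rceil$ digits of $y$. The thinking trees of Nadgir et al. are deeper and take $Q_y$ uniform on the leaves labelled $y$.

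Let $P_x(\cdot\mid a_{<k})$ be the resulting law of the next token. A *predictor* is any table $\hat P_x(\cdot\mid a_{<k})$ of next-token distributions. Its errors at step $k$ are

$$e_k=\mathbb E\,\mathrm{TV}\big(P_x(\cdot\mid a_{<k}),\hat P_x(\cdot\mid a_{<k})\big),\qquad \ell_k=\mathbb E\,\mathrm{KL}\big(P_x(\cdot\mid a_{<k})\,\|\,\hat P_x(\cdot\mid a_{<k})\big),$$

averaged over prompts and training traces. When the prompt and prefix determine the next token, $e_k$ is the probability of sampling a wrong token. The quantity $\ell_k$ is the excess cross-entropy.

A *decoder* is any randomized rule that reads the table $\hat P_x$ and returns an answer. This includes greedy decoding, beam search, self-consistency and every tree search guided by the predictor. Its error $E$ is the probability that the answer lies outside $S(x)$.

A decoder with $R$ *attempts* returns $R$ answers and errs if all are wrong. This covers $R-1$ adaptive calls to a perfect verifier of answers followed by a guess, since every reply before the first success is "no". Unless stated otherwise, $R=1$.

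The *guarantee* of a tree and decoder is the supremum of $E$ over all tasks and all predictors that obey given bounds on the step errors. Let $E^*_{\rm TV}$ be the infimum of the guarantee over all decoders and all trees of degree $m$, when $e_k\le\varepsilon$ for every $k$. Define $E^*_{\rm KL}$ likewise with $\ell_k\le\varepsilon$.

**The plain tree guarantees exactly $n\varepsilon$ in total variation.** Let $N=m^n$ and $n\varepsilon\le1/2$. Couple a sampled trace to a training trace, token by token, until they first differ. This shows that sampling has $E\le\sum_ke_k\le n\varepsilon$.

Conversely, let the predictor always emit the token 1. For each $k$, give mass $\varepsilon$ to a prompt whose only correct answer has a 2 in position $k$ and 1 elsewhere. Give the remaining mass to a prompt with answer $11\cdots1$. Then every $e_k$ equals $\varepsilon$, and every decoder has $E\ge n\varepsilon$.

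**Each step carries a limited amount of information.** Draw $y$ uniformly from $[K]$ and a trace from $Q_y$. The conditional mutual informations $I_k=I(y;a_k\mid a_{<k})$ satisfy

$$I_k\le\ln m,\qquad \sum_kI_k=\ln K. \tag{3}$$

For a nonempty $B\subseteq[K]$, let $P_B$ be the next-token table when $y$ is uniform on $B$. We take it to be uniform after prefixes of probability zero.

## 3 Under cross-entropy, the plain tree is asymptotically optimal if any number of answers may be correct

Put $f_R(t)=(1-e^{-t})^R$, and let $\Phi_R$ be its least concave majorant on $[0,\infty)$. Thus $\Phi_1(t)=1-e^{-t}$. For $R\ge2$, the function $f_R$ is convex up to $\ln R$ and concave afterwards, so $f_R(\tau)/\tau$ has a single maximum, at some $\tau_R>\ln R$. Setting $\tau_1=0$, we have for $t>0$

$$\Phi_R(t)=\frac{t}{\tau^*}f_R(\tau^*),\qquad \tau^*=\max\{t,\tau_R\}. \tag{4}$$

**We first bound the error of repeated sampling.** Let $\rho_x$ be the probability that a trace sampled from $\hat P_x$ ends in a correct answer. Let $t_x$ be the KL divergence from the true law of the whole trace to the predicted one. Training traces are always correct, so data processing gives $t_x\ge\ln(1/\rho_x)$. The chain rule gives $\mathbb E\,t_x=\sum_k\ell_k$. By Jensen's inequality, $R$ independent samples have error

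$$E=\mathbb E(1-\rho_x)^R\le\mathbb E f_R(t_x)\le\Phi_R\Big(\sum_k\ell_k\Big). \tag{5}$$

**We next find predictors whose losses telescope.** Let $s<s'\le K$. Draw a uniformly random $s'$-element set $U\subseteq[K]$ and a uniformly random $s$-element set $S\subseteq U$. Consider a prompt whose correct answers are $S$, demonstrated uniformly, and whose predictor is $P_U$. This predictor has narrowed the answers down to the candidates $U$ and knows nothing more.

Define $H_k(s)=\mathbb E[-\ln P_S(a_k\mid a_{<k})]$, where the answer is uniform on a random $s$-element set $S$. Given $U$, the demonstrated answer is uniform on $U$. Hence the expected log loss of $P_U$ at step $k$ is $H_k(s')$, and its excess loss is

$$H_k(s')-H_k(s). \tag{6}$$

In particular $H_k$ is nondecreasing. Its total increase is $H_k(K)-H_k(1)=I_k$.

**We now spread the uncertainty over all sizes of $S$.** Let $K\ge8$ and fix budgets $\varepsilon_k\ge0$. Put

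$$\lambda=\ln K,\qquad t=\lambda\min_{k:\,I_k>0}\frac{\varepsilon_k}{I_k},\qquad \delta=\frac{2\ln(eR\lambda)}{\lambda}. \tag{7}$$

We will force error $(1-\delta)\Phi_R(t)$, so we may assume $t>0$ and $\delta<1$. Let $\tau$ be the point of $[1/\lambda,\ln(R\lambda)]$ closest to $\tau^*$. Then

$$\min\{1,t/\tau\}\,f_R(\tau)\ge(1-1/\lambda)\,\Phi_R(t). \tag{8}$$

If $\tau=\tau^*$, this follows from (4). If $\tau<\tau^*$, then $f_R(\tau)\ge1-1/\lambda$ and $\min\{1,t/\tau\}\ge t/\tau^*\ge\Phi_R(t)$. If $\tau>\tau^*$, then $\tau=1/\lambda<\ln2$, which forces $R=1$. The left side is then at least $t(1-\tau/2)$, while $\Phi_1(t)\le t$.

Set $s_0=1$ and $s_{j+1}=\lceil e^\tau s_j\rceil+R-1$. The quantity $s_j+R/(e^\tau-1)$ grows by a factor of at most $e^\tau$ per step, so $s_j\le2R\lambda e^{j\tau}$. For $J=\lfloor(\lambda-\ln(2R\lambda))/\tau\rfloor$ we therefore have $s_J\le K$ and

$$1-\delta+1/\lambda\le J\tau/\lambda\le1. \tag{9}$$

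Let $\alpha=\min\{1,Jt/\lambda\}$. For each $0\le j<J$, give total mass $\alpha/J$ to the prompts $(S,U)$ above, with sizes $(s_j,s_{j+1})$. Give the remaining mass to a prompt on which the predictor is exact. The losses (6) telescope, and so

$$\ell_k\le\alpha I_k/J\le\varepsilon_k\quad\text{for every }k.$$

On a prompt $(S,U)$ the decoder sees only a function of $U$. Its $R$ attempts therefore miss $S$ with probability at least

$$\prod_{i=0}^{R-1}\Big(1-\frac{s_j}{s_{j+1}-i}\Big)\ge f_R(\tau).$$

By (8) and (9),

$$E\ge\alpha f_R(\tau)\ge\frac{J\tau}{\lambda}\min\{1,t/\tau\}f_R(\tau)\ge(1-\delta)\Phi_R(t).$$

Together with (3) and (5), this proves the following.

**Theorem 1.** *Let $K\ge8$ and $R\ge1$, and define $t$ and $\delta$ by (7). For every tree and all budgets $\varepsilon_k$, there are a task and a predictor with $\ell_k\le\varepsilon_k$ for all $k$ on which every decoder with $R$ attempts has $E\ge(1-\delta)\Phi_R(t)$. If $K=N=m^n$, then*

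$$(1-\delta)\,\Phi_R(n\varepsilon)\le E^*_{\rm KL}\le\Phi_R(n\varepsilon),$$

*and $R$ independent samples from the plain tree achieve the upper bound.*

**Remark 1 (Search with a verifier has logarithmic returns).** Let $K=N=m^n\to\infty$. Then $\delta\to0$ whenever $R=N^{o(1)}$. If also $R\to\infty$ and $n\varepsilon\le\ln R$, then (4) gives $E^*_{\rm KL}\sim n\varepsilon/\ln R$. In this range, halving the guarantee requires roughly squaring the number of attempts, whatever the tree and the search algorithm.

**Remark 2 (Overthinking).** Suppose that only the mean of $\ell_1,\dots,\ell_T$ is known to be at most $\varepsilon$. Apply Theorem 1 with $\varepsilon_k=T\varepsilon I_k/\ln K$. For every tree of depth $T$, the best guarantee then lies between $(1-\delta)\Phi_R(T\varepsilon)$ and $\Phi_R(T\varepsilon)$. No decoder removes the cost of the extra tokens.

## 4 In total variation, errors accumulate in every tree when many answers are correct

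Total variation does not telescope. A change of size $\theta$ in a token's distribution can cost $\theta$ in total variation but only $\theta^2$ in cross-entropy. We must therefore show that small changes do not add up across the sizes of $S$. Random signs will provide the cancellation. Throughout this section, $K\ge8$ and $L=\ln(K/2)>1$.

**We first construct the hard prompts.** For $s\in[1,K/2]$, let $\xi_1,\dots,\xi_K$ be independent. Each takes the values $+1$ and $-1$ with probability $s/K$ apiece, and is zero otherwise. Write $\mathbb E_s$ for this expectation. Put $S=\{y:\xi_y=1\}$ and $U=\{y:\xi_y\ne0\}$.

The prompts are the vectors $\xi$, distributed so that any function $G$ has mean

$$\frac1L\int_1^{K/2}\mathbb E_s\big[|S|\,G(\xi)\big]\frac{ds}{s^2}. \tag{10}$$

This is a probability distribution because $\mathbb E_s|S|=s$, and it gives no mass to empty $S$. As before, the correct answers $S$ are demonstrated uniformly and the predictor is $P_U$.

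Under $\mathbb E_s$, the signs on $U$ are independent and fair given $U$. So any guess $\hat y$ based on $U$ satisfies

$$\mathbb E_s\big[|S|\,\mathbf 1\{\hat y\notin S\}\mid U\big]\ge(|U|-1)/4.$$

Since $\mathbb E_s|U|=2s$, every decoder has

$$E\ge\frac1L\int_1^{K/2}\frac{2s-1}{4s^2}\,ds\ge\frac12\Big(1-\frac1{2L}\Big). \tag{11}$$

**We next write the step error as a signed sum.** Fix a prefix $c$ of length $k-1$ with $\bar Q(c)=K^{-1}\sum_{y\le K}Q_y(c)>0$. Define

$$w_y=\frac{Q_y(c)}{\bar Q(c)},\qquad \pi_y=\frac{w_y}K,\qquad \mu_y=Q_y(\cdot\mid c),\qquad \bar\mu=\sum_y\pi_y\mu_y,\qquad r_{y,a}=\frac{\mu_y(a)}{\bar\mu(a)}.$$

We omit answers with $w_y=0$ and tokens with $\bar\mu(a)=0$. The $\pi_y$ sum to one. With $I(c)=\sum_{y,a}\pi_y\mu_y(a)\ln r_{y,a}$, we have $I_k=\sum_c\bar Q(c)I(c)$.

For a set $B$, put $w_B=\sum_{y\in B}w_y$ and $\mu_B=P_B(\cdot\mid c)$, so that $w_B\mu_B=\sum_{y\in B}w_y\mu_y$. Since $\sum_{y\in U}w_y(\mu_y-\mu_U)=0$,

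$$w_S\,\mathrm{TV}(\mu_S,\mu_U)=\frac X4,\qquad X=\Big\|\sum_y\xi_yw_y(\mu_y-\mu_U)\Big\|_1 .$$

A training trace reaches $c$ with probability $\bar Q(c)w_S/|S|$. Hence (10) gives

$$e_k=\frac1{4L}\sum_c\bar Q(c)\,\langle X\rangle,\qquad\text{where }\ \langle X\rangle=\int_1^{K/2}\mathbb E_sX\,\frac{ds}{s^2}. \tag{12}$$

**We bound this sum in four pieces.** Put $\theta=s/L^2$. The triangle inequality gives $X\le X_1+X_2+X_3+X_4$, where

$$X_1=\sum_{y\in U:\ w_y>\theta}w_y\|\mu_y-\mu_U\|_1,\qquad X_2=\Big|\sum_{y:\ w_y\le\theta}\xi_yw_y\Big|,$$

$$X_3=\sum_a\Big|\sum_{y:\ w_y\le\theta,\ w_yr_{y,a}\le\theta}\xi_yw_y\mu_y(a)\Big|,\qquad X_4=\sum_a\ \sum_{y\in U:\ w_y\le\theta<w_yr_{y,a}}w_y\mu_y(a).$$

For $X_1$, we use the fact that a heavy candidate dominates the prediction. Given $y\in U$, the remaining weight $w'=w_U-w_y$ has mean at most $2s$, and $\|\mu_y-\mu_U\|_1\le2w'/(w'+w_y)$. By concavity, the conditional mean of this norm is at most $4s/(2s+w_y)$. As $y\in U$ has probability $2s/K$,

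$$\langle X_1\rangle\le\sum_y\pi_y\int_0^{L^2w_y}\frac{8\,ds}{2s+w_y}=4\ln(1+2L^2).$$

In $X_2$ and $X_3$ the signs cancel. We have $\mathbb E_sX_2^2\le(2s/K)\,\theta\sum_yw_y=2s\theta$. Each term in the inner sum of $X_3$ satisfies $w_y\mu_y(a)\le\theta\bar\mu(a)$, so that sum has second moment at most $2s\theta\,\bar\mu(a)^2$. Thus $\mathbb E_sX_2$ and $\mathbb E_sX_3$ are both at most $\sqrt{2s\theta}=\sqrt2\,s/L$, and

$$\langle X_2\rangle+\langle X_3\rangle\le2\sqrt2 .$$

A pair $(y,a)$ enters $X_4$ only while $L^2w_y\le s<L^2w_yr_{y,a}$. Therefore

$$\langle X_4\rangle\le2\sum_{y,a}\pi_y\mu_y(a)\max\{0,\ln r_{y,a}\}\le2I(c)+2/e.$$

The last step uses $\mu_y(a)=\bar\mu(a)r_{y,a}$ and $-r\ln r\le1/e$.

Insert these bounds in (12). Using $1+2L^2\le3L^2$ and $2\ln3+\sqrt2+1/e<4$, we obtain

$$e_k\le\frac{I_k+4\ln(eL)}{2L}. \tag{13}$$

Finally, give these prompts total mass $\alpha$, and give the rest to a prompt with an exact predictor. Both (11) and (13) are multiplied by $\alpha$. Choosing the largest $\alpha\le1$ that the budgets allow proves the following.

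**Theorem 2.** *Let $K\ge8$ and $L=\ln(K/2)$. For every tree and all budgets $\varepsilon_k\ge0$, there are a task and a predictor with $e_k\le\varepsilon_k$ for all $k$ on which every decoder has*

$$E\ge\Big(1-\frac1{2L}\Big)\min\Big\{\frac12,\ L\min_k\frac{\varepsilon_k}{I_k+4\ln(eL)}\Big\}.$$

## 5 A thinking tree attains the optimum up to a constant factor

The term $\ln L$ in Theorem 2 may look like slack in the proof. We now show that a tree can exploit it. The idea is to begin the trace with a hint that favors a few of the correct answers, by an amount that varies over all scales. Fix $0<\varepsilon\le1$.

**We first describe the tree.** Let $b$ be the largest power of two with $2b\le m$. Let $M$ be the least power of two with $M\ge2^{24}K^2$. Define

$$Z=\sum_{z=1}^M\frac1z,\qquad \zeta(z)=\frac12+\frac{M}{2Zz},\qquad \gamma=\min\Big\{\frac3{32},\ \frac{\ln(bZ/8)}{80Z}\Big\},\qquad \eta=\frac\gamma4 .$$

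The weight $\zeta$ has mean one on $[M]$ and is at least $1/2$. We have $b>m/4$, $\ 16+2\ln K\le Z\le19+2\ln K$ and $M/Z\ge2K$. It follows that $1/\gamma=O(A)$, with $A$ as in (2).

Take pairwise independent families of hash functions $g:[N]\to[M]$ and $h:[N]\to[b]$ with uniform values. Truncated affine maps over a field of characteristic two provide such families, described by $O(\ln(Nm))$ bits. We call the level sets of $h$ *buckets*.

Also fix signs $\sigma_i(y)\in\{\pm1\}$ for $i\in[\Lambda]$ such that

$$\Big|\frac1\Lambda\sum_i\sigma_i(y)\sigma_i(y')\Big|\le\eta\quad\text{whenever }y\ne y'. \tag{14}$$

By Hoeffding's inequality and a union bound, they exist with $\Lambda=O(\eta^{-2}\ln N)$.

The trace for an answer $y$ has three parts, each of fixed length.

1. Draw $g$ with density $\zeta(g(y))$ relative to the uniform law on its family. Independently draw $h$ and $i$ uniformly. Write $(g,h,i)$.
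2. Write the single *key token* $(h(y),\sigma_i(y))$, which takes $2b\le m$ values.
3. Write $y$, which labels the leaf.

The depth is $O(1+\log_mN)$.

Fix a prompt with answer distribution $p$. The prefix $(g,h,i)$ has density $W_g$ relative to the uniform law, and the answer has posterior $\pi_g$ given this prefix, where

$$W_g=\sum_yp_y\zeta(g(y))\ge\frac12,\qquad \pi_g(y)=\frac{p_y\zeta(g(y))}{W_g}.$$

**We next show that the hint singles out some answers.** Call a set $B$ of answers *separated* if it meets each bucket at most once. We claim that for independent uniform $g$ and $h$,

$$\mathbb E\max_{B\text{ separated}}\pi_g(B)\ge\gamma. \tag{15}$$

Answers with $p_y<1/(2K)$ have total mass at most $1/2$. So either the *heavy* answers, with $p_y>4/b$, or the *medium* answers, with $1/(2K)\le p_y\le4/b$, have mass at least $1/4$.

Suppose the heavy answers do. There are at most $b/4$ of them, so each is the only heavy answer in its bucket with probability at least $3/4$. Let $B$ consist of those that are. Since $\mathbb EW_g=1$, Jensen's inequality gives $\mathbb E\pi_g(y)\ge\mathbb E[p_y/(2W_g)]\ge p_y/2$. As $h$ is independent of $g$, we get $\mathbb E\pi_g(B)\ge\frac14\cdot\frac34\cdot\frac12=\frac3{32}$.

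Suppose instead that the medium answers do. Put $v_y=p_yM/(2Zg(y))$, so that $\pi_g(y)\ge v_y/W_g$. Let $B$ consist of the answers whose $v_y$ is strictly largest in their bucket. Fix a medium $y$ and condition on $g(y)=z$, where

$$p_yM/Z\le z\le b\,p_yM/4. \tag{16}$$

This interval lies within $[1,M]$. Another answer $y'$ excludes $y$ from $B$ only if $h(y')=h(y)$ and $g(y')\le zp_{y'}/p_y$. Pairwise independence gives

$$\Pr\big(y\notin B\mid g(y)=z\big)\le\sum_{y'}\frac{zp_{y'}}{b\,p_yM}\le\frac14 .$$

The answer $y$ contributes $p_y/2+v_y\le1$ to $W_g$. The other answers contribute at most one in conditional mean, so $W_g>5$ has conditional probability at most $1/4$. With conditional probability at least $1/2$, then, $y\in B$ and $\pi_g(y)\ge p_yM/(10Zz)$.

The sum of $1/z$ over the integers in $[z_0,z_1]$ is at least $\ln(z_1/(2z_0))$ when $z_0\ge1$. Summing over (16), we find

$$\mathbb E\big[\pi_g(y)\mathbf 1\{y\in B\}\big]\ge\frac{p_y}{20Z}\ln\frac{bZ}8 .$$

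Summing over the medium answers completes the proof of (15).

**We now describe the decoder.** In each round, draw $g$ and $h$ uniformly. Read the predicted law of the key token after $(g,h,i)$ for every $i$. Let $\hat\nu$ be the resulting joint law of $(i,\text{token})$ with $i$ uniform, and let $\nu$ be its true counterpart. For an answer $y$, define

$$\chi_y(i,\text{token})=\begin{cases}\beta\sigma_i(y)-\eta&\text{if the token is }(h(y),\beta),\\0&\text{otherwise.}\end{cases}$$

The *score* of $y$ is the expectation $\hat\nu(\chi_y)$. In each bucket keep one answer of highest score, provided that score is positive. Return each kept answer with probability equal to its score, and with the remaining probability begin a new round. After $\lceil(4/\gamma)\ln(1/\varepsilon)\rceil$ rounds without an output, return any answer.

For separated $B$, the function $\chi_B=\sum_{y\in B}\chi_y$ takes values in $[-1-\eta,1-\eta]$, because its summands have disjoint supports. So the kept scores sum to at most one, and the decoder is well defined. Moreover, with $\Delta=\mathrm{TV}(\nu,\hat\nu)$,

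$$|\hat\nu(\chi_B)-\nu(\chi_B)|\le2\Delta. \tag{17}$$

**A round rarely returns a wrong answer.** The true score of $y$ is

$$\nu(\chi_y)=\sum_{y':\,h(y')=h(y)}\pi_g(y')\Big(\frac1\Lambda\sum_i\sigma_i(y)\sigma_i(y')-\eta\Big).$$

If $y$ is incorrect, then $\pi_g(y)=0$, and (14) shows that this score is at most zero. Applying (17) to the set of incorrect kept answers, the round returns a wrong answer with probability at most $2\Delta$.

The same formula gives $\nu(\chi_B)\ge\pi_g(B)-2\eta$ for every separated $B$. Hence the round returns some answer with probability

$$\max_B\hat\nu(\chi_B)\ge\max_B\pi_g(B)-2\eta-2\Delta.$$

Let $e(x)$ be the error of the key step on this prompt. Since $W_g\ge1/2$, the mean of $\Delta$ over uniform $g,h$ is at most $2e(x)$. By (15), each round errs with probability at most $4e(x)$ and stops with probability at least $\gamma/2-4e(x)$.

If $e(x)\le\gamma/16$, the stopping probability is at least $\gamma/4$. Summing over rounds, the decoder then errs with probability at most $16e(x)/\gamma+\varepsilon$. If $e(x)>\gamma/16$, this bound is trivial. Averaging over prompts gives $E\le(1+16/\gamma)\varepsilon$ and proves the following.

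**Theorem 3.** *For all $N,m\ge2$, $1\le K\le N$ and $0<\varepsilon\le1$, there are a tree of degree $m$ and depth $O(1+\log_mN)$ and a decoder such that $E=O(A\varepsilon)$ for every task and every predictor with $\max_ke_k\le\varepsilon$. The decoder reads $O(A^3\ln N\ln(2/\varepsilon))$ next-token distributions.*

Theorem 2 and (3) match the second term of $A$ when $K\ge8$. To match the first term, give mass $\varepsilon/2$ each to two prompts with different unique answers and the same predictor, and predict exactly elsewhere. This forces $E\ge\varepsilon/2$. It also covers $K<8$, where $A<4$.

**Theorem 4.** *There are universal constants $C_1,C_2>0$ such that, for all $N,m\ge2$, $1\le K\le N$ and $0<\varepsilon\le1$,*

$$C_1\min\{1,A\varepsilon\}\le E^*_{\rm TV}\le C_2\min\{1,A\varepsilon\}.$$

**Remark 3 (There is a threshold for the degree).** Let $K=N=m^n$ and $n\varepsilon\le1/2$. The plain tree guarantees $n\varepsilon$, while $E^*_{\rm TV}$ is of order $n\varepsilon/(1+\log_mn)$. Thinking gains an unbounded factor exactly when $\log_mn$ is unbounded. If $m\to\infty$ and $\log_mn\to0$, Theorem 2 gives $E^*_{\rm TV}=(1-o(1))n\varepsilon$, and thinking does not gain even a constant factor.

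## 6 Under the power law, the floor depends on the dimension and on the number of correct answers

We now assume the law of Nadgir et al. Let $m_k$ be the largest number of tokens that can follow a prefix at level $k$ of the tree. Give step $k$ the budget $\varepsilon_k=\kappa m_k^{2/d}$, with $d\ge1$. The designer may choose the depth and all the degrees.

Take $K=N\ge8$. Since $I_k\le\ln m_k$ and $e^u\ge eu$, every $\beta\ge0$ with $I_k+\beta>0$ satisfies

$$\frac{\varepsilon_k}{I_k+\beta}\ge\frac{2\kappa}{d}\,e^{-2\beta/d}\,\frac{e^{u_k}}{u_k}\ge\frac{2e\kappa}{d}\,e^{-2\beta/d},\qquad u_k=\frac{2(\ln m_k+\beta)}d. \tag{18}$$

With $\beta=0$, Theorem 1 shows that no cross-entropy guarantee is below $(1-\delta)\Phi_R(F)$. With $\beta=4\ln(eL)$, Theorem 2 shows that no total variation guarantee is below

$$\Big(1-\frac1{2L}\Big)\min\Big\{\frac12,\ F\,\frac{L}{\ln N}\,(eL)^{-8/d}\Big\}.$$

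In the other direction, the plain tree of degree $\lceil e^{d/2}\rceil$ has

$$\sum_k\varepsilon_k\le4^{1/d}\Big(1+\frac d{2\ln N}\Big)F .$$

When $\ln\ln N\ll d\ll\ln N$, all the correction factors tend to one. A tree can then approach the lower bound only if some $e^{u_k}/u_k$ tends to $e$, which forces $u_k\to1$. This proves part (a) below. Part (b) is Theorem 3 with $m=2$, for which every budget is at most $4\kappa$.

**Corollary 5.** *Assume the budgets $\varepsilon_k=\kappa m_k^{2/d}$ with $d\ge1$. Let $N\to\infty$ with $F\le1/4$.*

*(a) Suppose $K=N$ and $\ln\ln N\ll d\ll\ln N$. In total variation, the best guarantee over all trees and decoders is $(1+o(1))F$, and every tree attaining it has a level with $\ln m_k=(1+o(1))d/2$. In cross-entropy, with $R=N^{o(1)}$ attempts, the best guarantee is $(1+o(1))\Phi_R(F)$.*

*(b) In total variation, a binary thinking tree guarantees $O(\kappa)$ when $K=1$, which is $o(F)$ if $d\ll\ln N$. For $K=N$, one guarantees $O(\kappa\ln N/\ln\ln N)$, which is $o(F)$ if $d\ll\ln\ln N$.*

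**Remark 4 (Effective degree and optimal depth).** Nadgir et al. charge a redundant tree only for its effective degree $N^{1/T}$. By (3), this is the geometric mean of the numbers $e^{I_k}$ when $K=N$. Our lower bounds survive if each step is charged only for $e^{I_k}$, since (18) uses nothing about $m_k$ except $m_k\ge e^{I_k}$. Alternatively, suppose that the mean excess cross-entropy is at most $\kappa N^{2/(Td)}$. By Remark 2, the best guarantee of every depth-$T$ tree is then within a factor $1-\delta$ of $\Phi_R(\kappa TN^{2/(Td)})$. The argument of $\Phi_R$ is their thinking curve, which is smallest at $T=(2/d)\ln N$.

## 7 Discussion

**Compounding errors.** Ross and Bagnell (2010) showed that the accumulation of errors in behavior cloning is tight on particular problems. Rohatgi et al. (2025) proved that, under misspecification, next-token objectives incur an approximation factor linear in the sequence length. Zhang et al. (2026) found exact amplification factors for stable chains of thought. In these lower bounds, the decomposition into steps is part of the hard instance. Here the designer may replace it by any other and may decode in any way.

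The upper bound (5) is a form of the link between cross-entropy, coverage and best-of-$R$ sampling studied by Chen et al. (2025). They also obtain the $1/\ln R$ dependence and show that their sequence-level bound is tight. What Theorem 1 adds is a lower bound that respects the budget at every step of every tree, with the matching constant.

**Reducing many classes to few.** Trees of predictors were analyzed by Beygelzimer et al. (2009a). Error-correcting output codes (Dietterich and Bakiri, 1995; Langford and Beygelzimer, 2005) remove the dependence on the number of classes, and the case $K=1$ of Theorem 3 is essentially their idea written as a trace. Such codes estimate each answer's probability to an additive error. That does not identify a correct answer once the error exceeds $1/K$. Theorem 4 gives the optimal dependence on $K$.

**Isolating one solution among many.** Hashing to single out a solution goes back to Valiant and Vazirani (1986). Averaging over unknown set sizes is a known way to prove the limits of such methods (Alon et al., 1991; Dell et al., 2013), and our hard tasks follow that pattern. The weights $1/z$ are related to precision sampling (Andoni et al., 2011). Decoding by correlation follows Goldreich and Levin (1989). Exact isolation by hashing succeeds with probability of order $1/\ln K$. Our decoder also makes use of answers that hold only a small share of the posterior, and this is the source of the $\ln\ln K$ in (2).

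**Guarantees that do not depend on depth.** Under realizability assumptions, whole traces can be learned with a sample complexity independent of their length (Foster et al., 2024; Hanneke et al., 2026; Altabaa et al., 2026). Those results use a hypothesis class to control the trace as a whole. Ours concern what follows from the accuracy of individual steps, which is what a per-step scaling law provides.

## References

- Alon, N., Bar-Noy, A., Linial, N., and Peleg, D. (1991). A lower bound for radio broadcast. *J. Comput. Syst. Sci.*
- Altabaa, A., Lafferty, J., and Montasser, O. (2026). Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.
- Andoni, A., Krauthgamer, R., and Onak, K. (2011). Streaming algorithms via precision sampling. *FOCS*.
- Beygelzimer, A., Langford, J., Lifshits, Y., Sorkin, G., and Strehl, A. (2009a). Conditional probability tree estimation analysis and algorithms. arXiv:0903.4217.
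- Beygelzimer, A., Langford, J., and Ravikumar, P. (2009b). Error-correcting tournaments. arXiv:0902.3176.
- Chen, F., et al. (2025). The coverage principle: How pre-training enables post-training. arXiv:2510.15020.
- Dell, H., Kabanets, V., van Melkebeek, D., and Watanabe, O. (2013). Is Valiant–Vazirani's isolation probability improvable? *Comput. Complexity*.
- Dietterich, T. and Bakiri, G. (1995). Solving multiclass learning problems via error-correcting output codes. *JAIR*.
- Foster, D., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.
- Hanneke, S., Mehalel, I., and Moran, S. (2026). Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013.
- Langford, J. and Beygelzimer, A. (2005). Sensitive error correcting output codes. *COLT*.
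- Nadgir, A., Balasubramanian, V., and Chaudhari, P. (2026). How does Chain of Thought decompose complex tasks? arXiv:2604.08872.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*
- Wang, X., et al. (2023). Self-consistency improves chain of thought reasoning in language models. *ICLR*.
- Wei, J., et al. (2022). Chain-of-thought prompting elicits reasoning in large language models. *NeurIPS*.
- Yao, S., et al. (2023). Tree of thoughts: Deliberate problem solving with large language models. *NeurIPS*.
- Zhang, Y., Dong, Z., Cesari, T., and Mao, Y. (2026). On the cost and benefit of chain of thought: A learning-theoretic perspective. arXiv:2605.21260.

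## A Frequently asked questions

**1. Are the hard predictors tailored to defeat a particular tree?**

No. For a common budget $\varepsilon$, replace $I_k$ by $\ln m$ when setting the parameters. The distribution of $(S,U)$ is then the same for all trees of degree $m$. In each tree, $P_U$ is the Bayes-optimal predictor given the candidates $U$. The bounds are still worst-case statements, and a particular task may be much easier.

**2. Real traces depend on the prompt. Does this matter?**

Let the degree-$m$ tree and the decoder depend on the prompt in any way fixed before the task. Draw the pair $(S,U)$ of the previous answer independently for each prompt. The bounds on step error and on answer error then hold in expectation over this draw.

**3. Is left-to-right generation essential?**

Not for the lower bounds. Their proofs treat each step separately and use only the joint law of its context and token given the answer. They apply to any finite context drawn in this way, such as a sliding window or a randomly masked string. In that case $I_k$ is the information in the token given that context.

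**4. Would a language model learn the tree of Section 5?**

We do not claim so. Theorem 3 assumes that the key step is learned to within $\varepsilon$, as any law depending only on degree and dimension would predict. A hash of the answer may well be harder to learn than a natural reasoning step. Corollary 5(b) shows that a floor for unique answers needs an assumption of this further kind, or a restriction on the decoder. Theorem 3 also bounds only the number of predictions read, and not the decoder's running time.

**5. What can escape the floor?**

A teacher who always demonstrates one canonical answer reduces the problem to $K=1$, since the proof of Theorem 3 uses only the size of the support of $p_x$. Verifiers of partial traces fall outside our lower bounds. So do training procedures that adapt to the model, such as reinforcement learning or the tournaments of Beygelzimer et al. (2009b).
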